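# Sparse Gaussian ICA at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a Bernoulli–Gaussian mixing matrix $A\in\mathbb R^{r\times s}$ of density $\theta$ from $n$ noisy samples of $AS$, where $S$ is Gaussian. Abrahamsen and Rigollet showed how to do this when $\theta\lesssim s^{-1/2}$. We give an estimator that works, up to logarithmic factors, for all $\theta\ll\min(1,r/s)$. For $r\le s$ its entrywise error is smaller than their bound by a factor of order at least $\sqrt{r\theta}$. For $s\ge2r$ we prove that the error is optimal up to a constant and the sample size up to logarithmic factors. The running time depends on the density and the sample size. When $r=s$ and $\theta\asymp s^{-1/2}$, it is polynomial with $s/\log s$ samples, where the earlier guarantee needed $s^2\log s$.

## 1 Introduction

In independent component analysis (ICA) one observes copies of a vector $X=AS\in\mathbb R^r$. The sources $S\in\mathbb R^s$ are independent, and the task is to estimate the mixing matrix $A$. Gaussian sources reveal only $AA^\top$, so $A$ must have some structure to be recoverable. We take it to be sparse and random, and we ask how many samples are needed and what accuracy they allow. The overcomplete case $s>r$ is our main interest.

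**Previous work.** Abrahamsen and Rigollet [1] introduced this model. Writing $\Sigma$ for the covariance of $X$, their main theorem assumes

$$C\frac{\log(r/\delta)}r\le\theta\le\frac c{\sqrt s+\log(r/\delta)},\qquad n=C|\Sigma|_\infty^2\Big(s^4\theta^6+\log^2\frac r\delta\Big)\log\frac r\delta. \tag{1}$$

It gives entrywise error $O(|A|_\infty^2|\Sigma|_\infty\sqrt{\log(r/\delta)/n})$ with probability $1-\delta$, in polynomial time. They ask whether denser matrices can be estimated from second moments. Later work gives conditions for identifiability from the population covariance [2, 3]. We know of no finite-sample guarantee for $r\le s$ that improves on [1].

A single sparse column in white noise is the problem of sparse PCA. There, Ding et al. [4] and Holtzman et al. [5] trade time for signal strength by enumerating small seed sets. Choo and d'Orsi [6] treat several spikes with disjoint supports.

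**Our contribution.** We improve the error, the sample size and the range of densities in [1], and prove lower bounds for all three. The table shows the case $r=s$, $\theta=s^{-\alpha}$, $n=s^{2\beta}$ without additive noise. Logarithms are omitted from the errors.

| | Density | Samples | Error |
|---|---|---|---|
| [1], polynomial time | $\frac12<\alpha<1$ | $\beta>\max(3-4\alpha,1-\alpha)$ | $s^{1-\alpha-\beta}$ |
| Here, polynomial time | $\frac12\le\alpha<1$ | $\beta\ge1-\alpha$ | $s^{(1-\alpha)/2-\beta}$ |
| Here, subexponential time | $0<\alpha<1$ | $\beta>\frac{1-\alpha}2$ (sharp) | $s^{(1-\alpha)/2-\beta}$ |

We take seed enumeration from [4, 5]. Iterating on fresh data and controlling an operator norm by a convex program are devices used by Arora et al. [7] in dictionary learning. The main new step is an entrywise analysis that stays valid when many columns contribute to each entry of $\Sigma$. It treats the error in a row as a function of that row, and shows that three regularity properties of this function survive every iteration.

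**Notation.** We write $|\cdot|_p$ for vector norms, $|M|_\infty$ for the largest absolute entry of a matrix, and $\|M\|$ for its operator norm. Restrictions are written $w(R)$, $M_{RR'}$, $M_{R\cdot}$ and $M_{\cdot R}$. We put $Q(x)=\mathbb P(|\mathcal N(0,1)|\ge x)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Statistical model

We write $A\sim\mathsf{BG}(r,s,\theta)$ if the entries of $A$ are independent, each being $\mathcal N(0,1)$ with probability $\theta$ and zero otherwise. The columns are $a_j$, with supports $I_j$. The rows are $\rho_i$, with supports $R_i$. We observe $n$ independent copies of

$$X=AS+\operatorname{diag}(\sigma_i)Z\sim\mathcal N(0,\Sigma),\qquad\Sigma=AA^\top+\operatorname{diag}(\sigma_i^2),$$

where $S$ and $Z$ are independent standard Gaussian vectors. We assume that $s$, $\theta$ and a bound $\sigma\ge\max_i\sigma_i$ are known. As in [1], the loss is

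$$d(\hat A,A)=\min_\Pi|\hat A\Pi-A|_\infty,$$

where $\Pi$ ranges over signed permutation matrices.

The sample covariance alone also suffices as input. Take any $r\times n$ data matrix with that sample covariance and multiply it on the right by a Haar orthogonal matrix. The result has the law of the data.

For $0<\delta\le1/8$, put

$$k=s\theta,\qquad m=r\theta,\qquad L=\log(rs/\delta),\qquad\nu=k+\sigma^2+L,\qquad b=1+\nu/m,$$

$$\varepsilon=\sqrt{\nu bL/n},\qquad v=s\theta^2+\nu^2/n.$$

Here $\varepsilon$ will be the error rate. The quantity $v$ measures the disturbance in one entry of the sample covariance, caused by the other columns and by sampling. If $r\le s$, $m\ge CL$ and $\sigma=\max_i\sigma_i$, then with high probability $\nu\asymp|\Sigma|_\infty$, so

$$\varepsilon\asymp|\Sigma|_\infty\sqrt{\frac L{r\theta\,n}}.$$

**Relation to dictionary learning.** After transposition, the data are $r$ sparse combinations of $s$ Gaussian atoms. Guarantees such as [7, 8] need more combinations than atoms, so they do not cover $r\le s$.

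## 3 Main result

**Theorem 1.** *There are absolute constants $C_0,C_1,C$ with the following property. Let $A\sim\mathsf{BG}(r,s,\theta)$ and suppose that*

$$\kappa^2:=\frac1{r\theta}+\theta+\frac{s\theta}r+\frac{\nu b}n\le L^{-C_0}. \tag{2}$$

*Then, with probability at least $1-\delta$, the algorithm of Section 4 returns $\hat A$ with*

$$d(\hat A,A)\le C\varepsilon+e^{-L^2}.$$

*Given the samples, it runs in time $O(nr^2)+r^{O(q)}$, where*

$$q=\Big\lceil C_1\frac{L(L+v)}{\log^2(1/\kappa)}\Big\rceil.$$

The term $e^{-L^2}$ is smaller than $\varepsilon$ unless $n>e^{2L^2}$.

**Theorem 2.** *Let $\delta=1/8$, $\theta\le1/2$, $m\ge CL$, and $\sigma_i=\sigma$ for all $i$. For every estimator, each of the following bounds holds with probability at least $1/2$.*

*(a) If $s\ge2r$ or $\sigma^2\ge k+L$, then $d(\hat A,A)\ge c\min\{1,\sqrt{\nu b\log(rs\theta)/n}\}$.*

*(b) If $k\ge CL$ and $k\ge5\min(n,r)$, then $d(\hat A,A)\ge1/10$.*

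Thus, for $s\ge2r$, $\delta=r^{-O(1)}$ and $n\le e^{2L^2}$, the error in Theorem 1 is optimal up to a constant. The requirements on $n$ and on $s\theta/r$ in (2) are optimal up to logarithmic factors.

**Corollary 3.** *Fix $\Gamma\ge1$ and $0<\gamma\le1/2$. Let $r\le s$ and $\delta=r^{-\Gamma}$, with $r$ sufficiently large. The guarantee of Theorem 1 is attained in polynomial time in both of the following cases:*

*(i) $r\theta\ge r^\gamma$, $\ \theta\le\sqrt{\Gamma\log r/s}$, and $n\ge\nu^2/(\Gamma\log r)$;*

*(ii) $r\theta\ge4L^{C_0}$, $\ \theta\le1/\sqrt s$, and $n\ge C\nu^2L(1+r^\gamma s^2\theta^4)$.*

For $r\le s$ we have $r^{1/2}s^2\theta^4\le\max(1,s^4\theta^6)$, as one sees by comparing $k^2$ with $r^{1/2}$. So case (ii) covers all of (1) once $r\theta\ge4L^{C_0}$.

**Corollary 4.** *Let $r=s$, $\sigma=0$, $\theta=s^{-\alpha}$ and $n=s^{2\beta}$, with $0<\alpha<1$ and $\beta$ fixed. If $\beta>(1-\alpha)/2$, then with probability tending to one the error $O(s^{(1-\alpha)/2-\beta}\sqrt{\log s})$ is attained in time*

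$$s^{O(1)}\exp\big(O(s^{1-2\alpha}+s^{2(1-\alpha-\beta)})\big).$$

*If $\beta<(1-\alpha)/2$, no estimator is consistent.*

Theorem 1 and the corollaries are proved in Section 6, and Theorem 2 in Section 7.

## 4 Algorithm

Suppose we know a few rows on which $a_j$ is large, along with the signs of $a_j$ there. A signed average of the corresponding columns of $\Sigma$ keeps $a_j$ and averages out the other columns of $A$. The first stage tries all such guesses and tests the results. The second stage refines all columns together.

Let $V$ be either the first or the last $\lceil2r/3\rceil$ rows, and let $O$ be the intersection of these two sets. We describe how to estimate the rows in $V$.

Outside $V$, choose disjoint blocks $U_1,\dots,U_4,P_1,\dots,P_T$, where $T=\lceil2L^2\rceil$. The blocks $U_1,\dots,U_4,P_T$ have $\lfloor r/20\rfloor$ rows, and the others have $\lfloor r/(20T)\rfloor$. Put $\mu_0=\theta\lfloor r/20\rfloor$ and $\tau^2=\frac12\log(1/\kappa)$.

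Steps 1–3 and rounds $0$ and $T$ each use a fresh batch of $\lfloor n/10\rfloor$ samples. Every other round uses a fresh batch of $\lfloor n/(10T)\rfloor$. We write $n'$ for the size of the current batch and $\bar\Sigma$ for its sample covariance.

**Step 1.** For every *seed* $\chi\in\{0,\pm1\}^{U_1}$ with $q$ nonzero entries, compute
$$y=\bar\Sigma_{U_2U_1}\chi/q,\qquad W=\{i:|y(i)|\ge\tau^2/2\},\qquad\chi'=\operatorname{sign}(y)\mathbf 1_W/|W|.$$

**Step 2.** In $\bar\Sigma_{U_3U_2}\chi'$, set to zero the entries of absolute value at most $\sqrt\kappa$. Normalize the result to a unit vector $w$, called a *candidate*. Seeds that give an empty $W$ or a zero vector are discarded.

**Step 3.** Accept $w$ if at least $(1-\kappa^{1/8})Q(3)\mu_0$ entries of $\bar\Sigma_{U_4U_3}w/\sqrt{\mu_0}$ have absolute value at least $3$.

**Step 4.** Greedily choose a maximal family of accepted candidates whose pairwise inner products lie in $[-\frac12,\frac12]$. We will see that it has $s$ members $w_1,\dots,w_s$. By convex programming, find $F\in\mathbb R^{U_3\times s}$ with
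$$|F_{\cdot j}-w_j|_2\le4\kappa^{1/16}\ \text{ for all }j,\qquad\|F\|\le C_1\sqrt{1+s/r}.$$

**Refinement.** Let $\psi_\lambda$ be the firm threshold [9]. It vanishes on $[-\lambda,\lambda]$, is the identity outside $[-2\lambda,2\lambda]$, and interpolates linearly in between. It acts entrywise on vectors. Put
$$\lambda_t=\max\{2^{1-t}\kappa^{1/20},\ \kappa^{-1/40}\varepsilon\}.$$

In round $0$, for each $i\in V\cup P_1\cup\dots\cup P_T$, set
$$y_i=F^\top\bar\Sigma_{U_3i}/\sqrt{\mu_0},\qquad\hat\rho_i=\psi_{\lambda_1}(y_i).$$

In round $t=1,\dots,T$, put $P=P_t$ and $\mu=\theta|P|$. For $i\in V\cup P_t\cup\dots\cup P_T$, compute

$$g_i=\frac1\mu\sum_{i'\in P\setminus\{i\}}\hat\rho_{i'}\big(\bar\Sigma_{i'i}-\langle\hat\rho_{i'},\hat\rho_i\rangle\big),\qquad D_j=\frac1{2\mu}\sum_{i\in P}\hat\rho_i(j)g_i(j).$$

Let $D=\operatorname{diag}(D_j)$, which corrects the scale of each column. Discard the rows in $P$ and update the others by

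$$y_i=\hat\rho_i+g_i-D\hat\rho_i,\qquad\hat\rho_i\leftarrow\psi_{\lambda_{t+1}}(y_i).$$

The estimate of row $i\in V$ is the vector $y_i$ from round $T$.

**Merging.** Run the procedure for both choices of $V$. Match the columns that agree on $O$, up to sign, to within $1/2$ in every entry.

## 5 Structure of the mixing matrix

Below, *with high probability* means with probability $1-O(e^{-5L})$. Individual concentration inequalities are applied with failure probability $O(e^{-10L})$, which allows union bounds over all pairs of indices. Let $\tilde A=A_{U_3\cdot}/\sqrt{\mu_0}$, with columns $\tilde a_j$.

**Lemma 5.** *If $m\ge CL$ and $\theta\le1/2$, the following hold with high probability for all indices.*

*(a) $m/2\le|I_j|\le2m$, $\ |a_j|_2^2\le2m$, $\ \big||R_i|-k\big|\le k/2+CL$, and $|A|_\infty\le C\sqrt L$.*

*(b) $\Sigma_{ii}\le C\nu$, $\ \|A\|^2\le C(k+m)$, and $\|\Sigma\|\le Cmb$.*

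*(c) $|\tilde A^\top\tilde A-I|_\infty\le C\sqrt{L/m}$, and $\sum_{i\in I_j}|A_{il}|\le C(m\theta+L)$ for $l\ne j$.*

*(d) The $2s$ vectors $\pm a_j(O)$ are at pairwise $\ell_\infty$ distance at least $1$.*

The proof is in Appendix A. We never condition on this event. We apply concentration conditionally on the data already used, and then use Lemma 5 to bound the resulting variances.

## 6 Proof of recovery

Assume (2). We choose $C_0$ last, so any fixed positive power of $\kappa$ absorbs any fixed power of $L$. The definitions give

$$\frac{1+v}m\le\kappa^2,\qquad\frac{b(1+v)}n\le3\kappa^2,\qquad\theta\Big(1+\frac sr\Big)\le\kappa^2,\qquad\varepsilon\le\kappa\sqrt L. \tag{3}$$

In particular, $\lambda_1=\kappa^{1/20}$.

We write $Y\prec y$, or $Y=O_\prec(y)$, if $(\mathbb E|Y|^p)^{1/p}\le p^Cy$ for all $p\ge L$. This relation respects sums, products and maxima over $e^{O(L)}$ variables. If $Y\prec Y'$ conditionally and $Y'\prec y$, then $Y\prec y$. By Markov's inequality with $p=L^2$, the relation $Y\prec y$ implies $|Y|\le L^Cy$ with probability at least $1-e^{-L^2}$. The standard inequalities (C1)–(C5) are stated in Appendix C.

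### 6.1 Finding the columns

**Lemma 6.** *With high probability, for every $j$ some candidate satisfies $|w-\tilde a_j|_2\le C\sqrt\kappa$.*

*Proof.* Since $\tau$ is large, $Q(\tau)-Q(2\tau)\ge e^{-\tau^2}=\sqrt\kappa$. So each of $U_1$ and $U_2$ contains at least $cm\sqrt\kappa$ rows with $|A_{ij}|\in[\tau,2\tau]$. By (3), this number exceeds $q$. Let $\chi$ carry the signs of $a_j$ on the first $q$ such rows of $U_1$. This choice depends only on $a_j$.

Put $Y_l=\langle\chi,a_l(U_1)\rangle$, so that $Y_j/q\in[\tau,2\tau]$. Given $a_j$ and all supports, the variables $Y_l$ with $l\ne j$ are independent centered Gaussians. Their variances $N_l$ are independent $\operatorname{Bin}(q,\theta)$ variables, so $N_l\le q$. For $i\in U_2$, (C1) gives

$$\sum_{l\ne j}Y_l^2\le Cq(k+L),\qquad\sum_{l\in R_i\setminus\{j\}}Y_l^2\le Cq(s\theta^2+L).$$

By the second bound, the other columns contribute at most $C\sqrt{L(L+v)/q}$ to $y(i)$. By the first, $\langle\chi,X(U_1)\rangle/q$ has variance at most $C(\tau^2+\nu/q)$. So (C3) bounds the sampling error in $y(i)$ by $C\tau\kappa\sqrt L+C\sqrt{Lv/q}$.

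For large $C_1$ we obtain $|y(i)-A_{ij}Y_j/q|\le\tau^2/4$. Hence $W$ contains every row of $U_2$ with $|A_{ij}|\ge\tau$. Since $\tau/8\ge1$, we also have

$$|W|\ge cm\sqrt\kappa,\qquad\operatorname{sign}(\chi'(i))A_{ij}\ge1\ \text{ for all }i\in W. \tag{4}$$

Now condition on Step 1 and put $u=A_{U_2\cdot}^\top\chi'$. By (3), (4) and Lemma 5,

$$u(j)\ge1,\qquad\max_{l\ne j}|u(l)|\le CL\kappa^{3/2},\qquad\theta|u|_2^2\le\theta\|A\|^2/|W|\le C\kappa^{3/2}.$$

For $i\in U_3$, (C4) bounds $|\sum_{l\ne j}u(l)A_{il}|$ by $L^C\kappa^{3/4}$. The sampling error in Step 2 is at most $C\sqrt{\nu\|\Sigma\|L/(|W|n)}\le L^C\kappa^{3/4}$. Together these are smaller than $\sqrt\kappa$.

The thresholded vector is therefore supported in $I_j$, and is within $2\sqrt\kappa$ of $u(j)a_j(U_3)$ in every entry. Divide by $u(j)\sqrt{\mu_0}$ and normalize, using $|I_j|\le2m$ and Lemma 5(c). ∎

**Lemma 7.** *With high probability, the candidates of Lemma 6 are accepted, and every accepted candidate is within Euclidean distance $3\kappa^{1/16}$ of some $\pm\tilde a_j$.*

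*Proof.* Put $\eta=\kappa^{1/4}$ and $x=(q+10)L\le L^C(1+v)$. There are at most $e^{qL}$ candidates, and they are independent of the rows in $U_4$ and of the sources and noise in the third batch. It suffices to treat one candidate $w$ with failure probability $O(se^{-x})$.

*Reduction to independent rows.* Let $\mathbf S\in\mathbb R^{s\times n'}$ hold the sources of the batch. Let $Y\in\mathbb R^{n'}$ hold the values of $\langle w,X(U_3)\rangle/\sqrt{\mu_0}$, which have variance $b'\le Cb$. The entry tested in row $i\in U_4$ is

$$\zeta_i=\langle\rho_i,u\rangle+\sigma_i\langle z_i,Y\rangle/n',\qquad u=\mathbf SY/n',$$

where $z_i$ is the standard Gaussian noise of that row. Put $u^0=\tilde A^\top w$. Regressing $\mathbf S$ on $Y$ gives

$$u=\frac{|Y|_2^2}{n'b'}u^0+\frac{|Y|_2}{n'}g,$$

where $g$ is centered Gaussian with covariance at most $I$. (If $b'=0$, then $u=u^0=0$.) By (C1) and (3),

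$$|Y|_2^2\le Cbn,\qquad|u-u^0|_\infty\le C\sqrt{bx/n}\le L^C\kappa,\qquad\theta|u|_2^2\le C\theta\Big(1+\frac sr+\frac{b(s+x)}n\Big)\le C\kappa^2.$$

Condition on $\mathbf S$ and $Y$. The $\zeta_i$ are then independent.

*Large coordinates.* Let $H=\{j:|u(j)|\ge\eta\}$. For any set $H'$ of at most $3\eta^{-2}$ indices, Lemma 5(c) and Gershgorin's theorem give $|u^0(H')|_2^2\le1+L^C\sqrt\kappa$. Hence $|u(H')|_2^2\le1+\eta$. It follows that $|H|\le2\eta^{-2}$ and $|u(H)|_2^2\le1+\eta$.

By (C4), the coordinates outside $H$ and the noise contribute at most $\eta'=L^C\eta$ to $\zeta_i$, except with probability $e^{-L^2}\le\theta\eta$. Also $\mathbb P(|R_i\cap H|\ge2)\le\theta^2|H|^2\le\theta\eta$. Since $t^4Q(t)$ decreases on $[2,\infty)$,

$$\begin{aligned}\mathbb P(|\zeta_i|\ge3)&\le\theta\sum_{j\in H}Q\Big(\frac{3-\eta'}{|u(j)|}\Big)+2\theta\eta\\&\le\theta\,Q\Big(\frac{3-\eta'}{1+\eta}\Big)\sum_{j\in H}u(j)^4+2\theta\eta\ \le\ \theta Q(3)\big(|u|_\infty^2+C\eta'\big).\end{aligned}$$

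A candidate from Lemma 6 has $u(j)\ge1-\eta$. For it, the event $R_i\cap H=\{j\}$ gives $\mathbb P(|\zeta_i|\ge3)\ge\theta Q(3)(1-C\eta')$.

*The count.* By (C1), the count in Step 3 is within $C(\sqrt{\mu_0x}+x)\le L^C\kappa\mu_0$ of its mean. Since $C\eta'$ is much smaller than $\kappa^{1/8}$, the candidates of Lemma 6 are accepted. Any accepted candidate has $|\langle w,\tilde a_j\rangle|\ge1-2\kappa^{1/8}$ for some $j$. Then $|w\mp\tilde a_j|_2^2\le5\kappa^{1/8}$. ∎

By Lemmas 5–7, Step 4 selects exactly one candidate for each column. A signed permutation of $\tilde A$ satisfies the convex constraints with slack at least $1/r$, so the ellipsoid method finds $F$ in polynomial time.

From now on we condition on the rows and batches used in Steps 1–4. We assume that the conclusions above hold, as well as the bounds of Lemma 5 for the rows in $U_3$. The law of the unused rows and batches is invariant under signed permutations of the sources. We may therefore relabel so that

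$$|F_{\cdot j}-\tilde a_j|_2\le7\kappa^{1/16}\quad\text{for all }j. \tag{5}$$

### 6.2 Admissible errors

Consider a row $\rho$ whose block has not yet been used. Fix the blocks and sources used so far. The error $h=\hat\rho-\rho$ is then a function of the support $R$, the nonzero values $\xi\in\mathbb R^R$, and the standard Gaussian noise $z$ of this row in the past batches. Put $\Lambda=\kappa^{-1/10}$.

**Definition.** A function $h(R,\xi,z)\in\mathbb R^s$ is *admissible at level $\lambda$* if, for every $R$:

1. $h$ is supported in $R$, and $|h|_\infty\le2\lambda$.
2. $h$ is odd and $\Lambda$-Lipschitz in $(\xi,z)$ for the Euclidean norms.
3. Changing the sign of $\xi(j)$ changes $h$ by at most $\Lambda\lambda(1+|\xi(j)|)$ in Euclidean norm.

**Lemma 8.** *Let $h$ be admissible at level $\lambda$. Let $f$ be any of $\rho$, $h$ and $\hat\rho=\rho+h$, and fix $w\in\mathbb R^s$. Then:*

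*(a) $\mathbb E\langle w,f\rangle^2\le4\Lambda^2\theta|w|_2^2$ and $\langle w,f\rangle\prec\Lambda(\sqrt\theta|w|_2+|w|_\infty)$.*

*(b) If $w(j)=0$, then $|\mathbb E\,\hat\rho(j)\langle w,f\rangle|\le C\Lambda\lambda\theta^{3/2}|w|_2$.*

*Proof.* Given $R$, the variable $\langle w,f\rangle$ is an odd, $2\Lambda|w(R)|_2$-Lipschitz function of a standard Gaussian vector. Part (a) follows from (C2) and (C4).

If $w(j)=0$, then $\mathbb E[\mathbf 1_{j\in R}|w(R)|_2]\le\theta^{3/2}|w|_2$. Property 1 and (C2) therefore give $|\mathbb Eh(j)\langle w,f\rangle|\le4\Lambda\lambda\theta^{3/2}|w|_2$. Next, $\mathbb E\rho(j)\langle w,\rho\rangle=0$. Finally, let $h^*$ be the value of $h$ after the sign of $\xi(j)$ is changed. Then

$$\mathbb E\rho(j)\langle w,h\rangle=\tfrac12\mathbb E\rho(j)\langle w,h-h^*\rangle,$$

and property 3 bounds this by $C\Lambda\lambda\theta^{3/2}|w|_2$ in absolute value. ∎

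We will see that, in every round, the error $u=y_i-\rho_i$ before thresholding has the form

$$u=Kh+J\rho+\sigma_iMz'. \tag{6}$$

Here $z'$ is the row's noise in the current batch. The matrices $K,J,M$ depend only on the blocks and sources used up to and including this round. Let $\lambda'$ be the next threshold. Call $R$ *regular* if

$$\|K_{RR}\|\le\frac18,\qquad\|J_{RR}\|+\sigma\|M_{R\cdot}\|\le\frac\Lambda8,\qquad\max_{j\in R}|J_{Rj}|_2\le\frac{\Lambda\lambda'}8.$$

Let $[u]$ be $u$ with its entries clipped to $[-\lambda',\lambda']$. Define

$$h'=\psi_{\lambda'}(\rho+[u])-\rho\ \text{ if $R$ is regular},\qquad h'=0\ \text{ otherwise}. \tag{7}$$

**Lemma 9.** *If $h$ is admissible at level $\lambda\le2\lambda'$, then $h'$ is admissible at level $\lambda'$, for any fixed $K,J,M$.*

*Proof.* Only regular $R$ need checking. The function $\phi(y)=\psi_{\lambda'}(y)-y$ is odd, $1$-Lipschitz and bounded by $\lambda'$, and $h'=[u]+\phi(\rho+[u])$. Outside $R$ we have $h'=\psi_{\lambda'}([u])=0$. This gives property 1 and oddness.

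By regularity, $u(R)$ is $\Lambda/4$-Lipschitz. So $h'$ has Lipschitz constant at most $1+\Lambda/2\le\Lambda$.

Changing the sign of $\xi(j)$ moves $u(R)$ by at most $\frac18\Lambda\lambda(1+|\xi(j)|)+\frac14\Lambda\lambda'|\xi(j)|$. It moves $h'$ by at most twice this amount, plus $2\lambda'$ from coordinate $j$ of $\phi$. Since $\Lambda\ge4$, the total is at most $\Lambda\lambda'(1+|\xi(j)|)$. ∎

The *ideal process* is the refinement stage with each thresholding replaced by $\hat\rho_i\leftarrow\rho_i+h'$. It is used only in the analysis. Given the blocks and sources used before round $t$, its remaining rows are independent, and their errors are always admissible at level $\lambda_t$. It agrees with the algorithm as long as all supports are regular and no clipping occurs. We now show that both conditions hold with high probability.

### 6.3 One round of refinement

**Lemma 10.** *In round $0$, for each row, $R_i$ is regular and $|u|_\infty\le\lambda_1$ with probability $1-O(e^{-L^2})$.*

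*Proof.* Let $\mathbf X$ and $\mathbf S$ hold the observations and sources of the batch, and put $\hat{\mathbf S}=F^\top\mathbf X_{U_3\cdot}/\sqrt{\mu_0}$. Then (6) holds with $h=0$, $K=0$, $M=\hat{\mathbf S}/n'$ and $J=J^0+N$, where

$$J^0=F^\top\tilde A-I,\qquad N=\hat{\mathbf S}\mathbf S^\top/n'-F^\top\tilde A.$$

By (5) and Lemma 5, $|J^0|_\infty\le C\kappa^{1/16}$, and the rows of $J^0$ have norm at most $C\sqrt{1+s/r}$. So (C4) and (3) give $|J^0\rho|_\infty\prec\kappa^{1/16}$.

Each entry of $u-J^0\rho$ is the error of a sample covariance between variables of variances $\Sigma_{ii}\prec\nu$ and $O(b)$. By (C3) it is $O_\prec(\varepsilon)$. Hence $|u|_\infty\prec\kappa^{1/16}=\kappa^{1/80}\lambda_1$.

By (C4) and (3), $\|F_{\cdot R}\|+\|\tilde A_{\cdot R}\|\prec1$, so $\|J^0_{RR}\|\prec1$. The columns of $\hat{\mathbf S}_{R\cdot}$ have covariance of norm $O_\prec(b)$, and $|R|\prec\nu$. Thus (C3) gives

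$$\|N_{RR}\|+\sigma\|M_{R\cdot}\|\prec\varepsilon. \tag{8}$$

Regularity follows, because $\Lambda\ge\Lambda\lambda_1=\kappa^{-1/20}$. ∎

For round $t\ge1$, define the sampling errors

$$e_i=\frac1\mu\sum_{i'\in P\setminus\{i\}}\hat\rho_{i'}(\bar\Sigma-\Sigma)_{i'i},\qquad e'_j=\frac1{2\mu}\sum_{i\in P}\hat\rho_i(j)e_i(j).$$

**Lemma 11.** *In round $t\ge1$ of the ideal process, condition on the blocks and sources used earlier. Every remaining row $i\notin P$ satisfies*

$$u(j)=e_i(j)-e'_j\hat\rho_i(j)+O_\prec(\kappa^{1/20}\lambda_t). \tag{9}$$

*Moreover, $R_i$ is regular and $|u|_\infty\le\lambda_{t+1}$ with probability $1-O(e^{-L^2})$.*

*Proof.* Write $\lambda=\lambda_t\le\kappa^{1/20}$. Since $\mu\ge cm/L^2$ and $n'\ge cn/L^2$, we may replace $\mu$ by $m$ and $n'$ by $n$ in any $\prec$ bound. Let $\hat A_{P\cdot}$ have rows $\hat\rho_{i'}$, $i'\in P$, and columns $\hat a_j$. Put

$$G=\frac1\mu\sum_{i'\in P}\hat\rho_{i'}\hat\rho_{i'}^\top,\qquad B=\frac1\mu\sum_{i'\in P}\hat\rho_{i'}h_{i'}^\top.$$

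Property 1 and (C1) give

$$|I_j\cap P|\prec\mu,\qquad|\hat\rho_{i'}|_\infty\prec1,\qquad B_{jj}\prec\lambda,\qquad G_{jj}-1\prec\lambda+\kappa. \tag{10}$$

*The increment.* In this part we allow $i\in P$. For $i'\ne i$,

$$\Sigma_{i'i}-\langle\hat\rho_{i'},\hat\rho_i\rangle=-\langle\hat\rho_{i'},h_i\rangle-\langle h_{i'},\rho_i\rangle.$$

Let $\langle\cdot,\cdot\rangle_{-j}$ be the inner product with coordinate $j$ omitted. The columns other than $j$ contribute $-\mu^{-1}\sum_{i'\in P\setminus\{i\}}Y_{i'}$ to $g_i(j)$, where

$$Y_{i'}=\hat\rho_{i'}(j)\big(\langle\hat\rho_{i'},h_i\rangle_{-j}+\langle h_{i'},\rho_i\rangle_{-j}\big).$$

Each error vector has $|h|_2\prec\lambda\sqrt{1+k}$ and $|h|_\infty\le2\lambda$. In each inner product, condition on the row that supplies $h$ and apply Lemma 8(a) to the other row. This gives $Y_{i'}\prec\Lambda\lambda\sqrt{1+k\theta}$. At most $|I_j\cap P|$ of the $Y_{i'}$ are nonzero, and they are independent given row $i$ and its noise. By (C5) and (3),

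$$\frac1\mu\sum_{i'}\big(Y_{i'}-\mathbb E[Y_{i'}\mid\rho_i,h_i]\big)\prec\Lambda\lambda\sqrt{\frac{1+k\theta}m}\le\Lambda\lambda\kappa.$$

The conditional mean of $\mu^{-1}\sum_{i'}Y_{i'}$ is $\langle w,h_i\rangle+\langle w',\rho_i\rangle$, where $w$ and $w'$ are deterministic. By Lemma 8(b), both have norm at most $C\Lambda\lambda\sqrt\theta$. By Lemma 8(a), the conditional mean is $O_\prec(\Lambda^2\lambda\kappa)$.

Now add the contribution of column $j$. The term $i'=i$ that may be missing from it is $O_\prec(\lambda/\mu)$. Using (10) and $\Lambda^2\kappa=\kappa^{4/5}$, we get

$$g_i(j)=-h_i(j)-B_{jj}\rho_i(j)+e_i(j)+O_\prec(\kappa^{1/20}\lambda). \tag{11}$$

*The scale correction.* Multiply (11) by $\hat\rho_i(j)/(2\mu)$ and sum over $i\in P$. Since $\mu^{-1}\sum_{i\in P}\hat\rho_i(j)\rho_i(j)=G_{jj}-B_{jj}$, the bounds (10) yield

$$D_j=-B_{jj}+e'_j+O_\prec(\kappa^{1/20}\lambda). \tag{12}$$

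Substitute (11) and (12) into $u=h_i+g_i-D\hat\rho_i$. The terms containing $B_{jj}$ combine to $B_{jj}h_i(j)\prec\lambda^2$. This proves (9).

*No clipping.* By (C4), $\|\Sigma_{PP}\|\prec mb$. Also $\Sigma_{ii}\prec\nu$ and $|\hat a_j|_2^2\prec\mu$. The batch is fresh, so (C3) gives $e_i(j)\prec\varepsilon$. Then $e'_j\prec\varepsilon$ by (10). Therefore

$$|u|_\infty\prec\varepsilon+\kappa^{1/20}\lambda\le3\kappa^{1/40}\lambda_{t+1}.$$

*Regularity.* Put $\hat{\mathbf S}=\hat A_{P\cdot}^\top\mathbf X_{P\cdot}/\mu$ and $N=\hat{\mathbf S}\mathbf S^\top/n'-\hat A_{P\cdot}^\top A_{P\cdot}/\mu$. Then (6) holds with

$$K=I-G-D,\qquad J=N-B-D,\qquad M=\hat{\mathbf S}/n'.$$

The support $R=R_i$ is independent of these matrices. By (12), $\|D\|\prec\lambda$.

By Lemma 8, $\|\mathbb EG\|\le4\Lambda^2$, and the columns of $\mathbb EG-I$ have norm at most $C\lambda(1+\Lambda\sqrt\theta)\le C\lambda$. The restriction bound in (C4) gives $\|(\mathbb EG-I)_{RR}\|\prec\Lambda^2\kappa+\lambda$.

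Given $R$, the vectors $\hat\rho_{i'}(R)/\sqrt\mu$ are independent, with squared norms $O_\prec((1+\theta|R|)/\mu)$. Moreover $(1+\theta|R|)/\mu\prec\kappa^2$. So (C4) gives $\|(G-\mathbb EG)_{RR}\|\prec\Lambda\kappa$. The same argument applies to the true rows $\rho_{i'}$. We conclude that

$$\|K_{RR}\|\prec\kappa^{1/20},\qquad\|\hat A_{PR}\|+\|A_{PR}\|\prec\sqrt\mu.$$

Since $B=\hat A_{P\cdot}^\top(\hat A_{P\cdot}-A_{P\cdot})/\mu$, it follows that

$$\|B_{RR}\|\prec1,\qquad|B_{Rj}|_2\le\|\hat A_{PR}\|\,|\hat a_j-a_j(P)|_2/\mu\prec\lambda.$$

The columns of $\hat{\mathbf S}_{R\cdot}$ have covariance of norm at most $\|\hat A_{PR}\|^2\|\Sigma_{PP}\|/\mu^2\prec b$, so (8) holds again. The three quantities in the definition of regularity are thus $O_\prec(\kappa^{1/20})$, $O_\prec(1)$ and $O_\prec(\lambda_{t+1})$. Each is smaller than required by a fixed power of $\kappa$. ∎

### 6.4 Proof of Theorem 1 and its corollaries

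*Proof of Theorem 1.* By Lemmas 10 and 11 and a union bound over rows and rounds, the algorithm agrees with the ideal process with high probability. In round $T$, the remainder in (9) is then, with high probability, at most

$$\kappa^{1/40}\lambda_T\le\varepsilon+2^{1-T}\le\varepsilon+e^{-L^2}.$$

It remains to bound the sampling errors in this round without losing logarithms. Here $\mu\asymp m$ and $n'\asymp n$. Lemma 5 and property 1 give $|\hat a_j|_2^2\le Cm$ and $|\hat\rho_i|_\infty\le C\sqrt L$. By (C3),

$$|e_i(j)|\le C\sqrt{\Sigma_{ii}\,\frac{\|\Sigma\|\,|\hat a_j|_2^2}{\mu^2}\,\frac Ln}\le C\varepsilon,$$

$$|e'_j|=\frac1{2\mu^2}\Big|\hat a_j^\top(\bar\Sigma-\Sigma)_{PP}\hat a_j-\sum_{i\in P}\hat a_j(i)^2(\bar\Sigma-\Sigma)_{ii}\Big|\le Cb\sqrt{\frac Ln}.$$

Since $bL=L+\nu L/m\le2\nu$, we also have $|e'_j\hat\rho_i(j)|\le C\varepsilon$. This proves the error bound on $V$.

The bound is less than $1/10$, so by Lemma 5(d) the two runs are merged correctly. The total failure probability is $O(e^{-5L})\le\delta$.

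Forming the sample covariances takes time $O(nr^2)$. There are at most $(2r)^q$ seeds. Condition (2) implies $s\le r^2$, so every other operation takes time polynomial in $r$. ∎

*Proof of Corollary 3.* For $r\le s$ we have $b\le2\nu/m$ and $\theta\le k/r$, so $\kappa^2\le(1+2v)/m$. In both cases $L=O(\log r)$.

In case (i), $v\le2\Gamma\log r$ and $\kappa^2\le r^{-\gamma/2}$. So (2) holds and $q=O(1)$. In case (ii), $\kappa^2\le4/m$, which gives (2). Appendix B replaces Step 1 by a procedure with polynomially many seeds. ∎

*Proof of Corollary 4.* Take $\delta=1/s$. Then $\nu\asymp s^{1-\alpha}$ and $b\asymp1$. If $\beta>(1-\alpha)/2$, then $\log(1/\kappa)\asymp L$, so Theorem 1 applies with $q\log r=O(L+v)$. If $\beta<(1-\alpha)/2$, Theorem 2(b) applies. ∎

## 7 Proof of the lower bounds

*Proof of Theorem 2(a).* Let $\Omega$ be the support of $A$, and draw $(i,j)$ uniformly from $\Omega$. Let $A^{ij}$ be $A$ with

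$$\Delta=c\min\{1,\sqrt{\nu b\log(rs\theta)/n}\}\le1/10$$

added to entry $(i,j)$. Given $\Omega$ and $(i,j)$, this shifts one standard Gaussian by $\Delta$. So the laws of $A$ and $A^{ij}$ are within $0.05$ in total variation. Suppose an estimator has error less than $\Delta/2$ with probability more than $1/2$. Then it does so on data from $A^{ij}$ with probability more than $0.45$.

Let $\mathbb P_A$ denote the law of the data given $A$. We claim that, with probability at least $0.9$ over $(A,i,j)$, the event of Lemma 5 holds and

$$\mathrm{KL}(\mathbb P_{A^{ij}}\,\|\,\mathbb P_A)\le Cn\Delta^2/(\nu b). \tag{13}$$

We reduce one sample to a comparison of $\mathcal N(0,I+H)$ with $\mathcal N(0,I)$, where

$$H=\Delta(xy^\top+yx^\top)+\Delta^2xx^\top,\qquad|x|_2^2\le C/\nu,\qquad|y|_2^2\le C/b.$$

Since $b\le C\nu$ and $\|H\|\le1/2$, this divergence is at most $\|H\|_F^2\le C\Delta^2/(\nu b)$, which gives (13). Let $\mathsf e_i$ denote the $i$th standard basis vector.

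If $\sigma^2\ge k+L$, take $x=\Sigma^{-1/2}\mathsf e_i$ and $y=\Sigma^{-1/2}a_j$. Then $|x|_2^2\le\sigma^{-2}$ and $|y|_2^2\le\min(1,2m/\sigma^2)$, as required.

Otherwise $s\ge2r$ and $\nu\le4k$. Let $\Pi_i$ project onto the orthogonal complement of the rows other than $\rho_i$. Its rank is at least $s/2$. Given those rows, $|\Pi_i\rho_i|_2^2$ has mean at least $k/2$ and variance at most $3k$. So it is less than $k/4$ with probability at most $48/k$.

Let $\Pi$ project onto the row space of $A$. Since $\sum_j|\Pi\mathsf e_j|_2^2\le r$, at most $s/100$ columns have $|\Pi\mathsf e_j|_2^2>100r/s$. On the event of Lemma 5, the marginal laws of $i$ and $j$ are at most four times uniform. So with probability at least $0.9$, the vectors

$$x=\Pi_i\rho_i/|\Pi_i\rho_i|_2^2,\qquad y=\Pi\mathsf e_j$$

satisfy the required bounds. Both lie in the row space, and $Ax=\mathsf e_i$. Hence $AS=A\Pi S$ and $A^{ij}S=A(\Pi S+\Delta xS(j))$. On the row space, the vectors multiplied by $A$ have covariances $I$ and $I+H$. The data processing inequality proves the claim.

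Now fix $A$ in the event of Lemma 5. By part (d), the events $\mathcal E_{ij}=\{d(\hat A,A^{ij})<\Delta/2\}$ are disjoint. So all but $\sqrt{|\Omega|}$ pairs have $\mathbb P_A(\mathcal E_{ij})\le|\Omega|^{-1/2}$. If such a pair also satisfies (13), data processing gives

$$\mathbb P_{A^{ij}}(\mathcal E_{ij})\le\frac{Cn\Delta^2/(\nu b)+\log2}{\frac12\log|\Omega|}\le0.1,$$

because $c$ is small and $|\Omega|\ge rs\theta/2$ is large. The overall success probability is at most $0.1+0.1+(rs\theta/2)^{-1/2}<0.45$, a contradiction. ∎

*Proof of Theorem 2(b).* Condition on $R_1$ and on all rows except the first. If $n\le r$, also condition on all sources and noise, and let $E\subset\mathbb R^{R_1}$ be spanned by the restrictions of the $n$ source vectors. Otherwise let $E$ be spanned by the restrictions of the other rows. With high probability $|R_1|\ge2k/5$, and then $p=\dim E^\perp\ge|R_1|/2$.

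Write $\rho_1=\rho'+\rho''$ with $\rho'\in E$ and $\rho''\in E^\perp$. In both cases the law of the data depends on $\rho''$ only through its norm. So, given also $\rho'$, $|\rho''|_2$ and the data, $\rho''$ is uniform on a sphere in $E^\perp$.

Choose $j$ such that the projection of $\mathsf e_j$ onto $E^\perp$ has squared norm at least $1/2$. With high probability $|\rho''|_2^2\ge p/2$. One coordinate of a uniform unit vector in $\mathbb R^p$ has density at most $\sqrt{p/(2\pi)}$, so the conditional density of $A_{1j}$ is at most $1$.

By Lemma 5(d), at most one signed permutation aligns $\hat A$ with $A$ to within $1/10$ on $O$. Since $1\notin O$, it is determined by the variables we conditioned on. Thus $d(\hat A,A)<1/10$ forces $A_{1j}$ into a determined interval of length $1/5$. This has conditional probability at most $1/5$. ∎

## 8 Conclusion and future directions

For $s\ge2r$ and under (2), the optimal entrywise error in sparse Gaussian ICA is of order $|\Sigma|_\infty\sqrt{\log r/(r\theta n)}$ for all polynomial sample sizes. Second moments suffice until the density is within logarithmic factors of $\min(1,r/s)$. This answers the question in [1] about denser matrices up to such factors.

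Several limitations remain. The exponent $C_0$ is large. We therefore do not cover constant $\theta$, or the range $CL\le r\theta\le L^{C_0}$, which [1] does cover. Our polynomial running times have higher degree than that of [1]. Finally, our running time is superpolynomial when $v\gg\log r$. It has the same form as the trade-off in [4], but we have not proved a computational lower bound.

## Appendix A. Proofs of structural properties

*Proof of Lemma 5.* Parts (a) and (c) and the bound on $\Sigma_{ii}$ follow from (C1) and the Gaussian tail bound. For $\sum_{i\in I_j}|A_{il}|$, condition first on $I_j$.

Given the support, Theorem 3.1 of Bandeira and van Handel [10] gives

$$\mathbb E\|A\|\le C\Big(\max_i\sqrt{|R_i|}+\max_j\sqrt{|I_j|}+\sqrt{\log\min(r,s)}\Big).$$

The norm is a $1$-Lipschitz function of the nonzero entries, so $\|A\|^2\le C(k+m)$ with high probability. Also $\|\Sigma\|\le\|A\|^2+\sigma^2$ and $mb=m+\nu$. This proves (b).

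For (d), fix $j\ne l$. Each row of $O$ independently has $|A_{ij}|\ge1$ and $A_{il}=0$ with probability at least $c\theta$. So such a row exists except with probability $e^{-cm}$. The same argument separates $a_j$ from $-a_j$. ∎

## Appendix B. Short columns

We complete Corollary 3(ii) by extending the collinearity test of [1] from two rows to a constant number $q=q(\Gamma,\gamma)$ of rows. Put $\omega=C\nu\sqrt{L/n}+1/r$. With high probability the first batch has $|\bar\Sigma-\Sigma|_\infty\le\omega$. The hypotheses give $\omega\le1/100$ and $s\theta^2\omega\le Cr^{-\gamma/2}$.

A seed is now a vector $\chi\in\mathbb R^{U_1}$ with $q$ nonzero entries, each a multiple of $1/r$ with absolute value in $[1,2]$. There are $r^{O(q)}$ seeds. Put $i\in U_2$ in $W$ if some $x_i$ with $2\le|x_i|\le3$ satisfies

$$|\bar\Sigma_{ii'}-x_i\chi(i')|\le4\omega\quad\text{for all }i'\in\operatorname{supp}\chi.$$

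Set $\chi'(i)=\operatorname{sign}(x_i)/|W|$ on $W$ and zero elsewhere. The later steps use only (4) and the bound on the number of seeds, so it suffices to verify (4) for each $j$.

*A good seed exists.* There are $cm/q$ disjoint $q$-tuples of rows in $U_1$ with $|A_{i'j}|\in[1,2]$. Independently for each tuple, the row supports meet pairwise only in $j$ with probability at least $(1-q^2\theta^2/2)^s\ge e^{-q^2}$. Choose such a tuple, and let $\chi$ round $a_j$ on it.

*The set $W$ is large.* A row $i\in U_2$ belongs to $W$ if $|A_{ij}|\in[2,3]$ and $R_i$ avoids the other columns that meet the tuple. There are at most $2qk$ such columns. So this has probability at least $c\theta e^{-4q}$, independently over $i$. Hence $|W|\ge m\sqrt\kappa$ with high probability for large $r$.

*The signs are correct.* Suppose $i\in W$ and $|x_i-A_{ij}|\ge1$. For $i'$ in the tuple, put $\zeta_{i'}=\Sigma_{ii'}-A_{ij}A_{i'j}$. Then $|\zeta_{i'}-(x_i-A_{ij})A_{i'j}|\le8\omega$. So every $|\zeta_{i'}|$ is at least $1/2$, and the first of these variables confines each of the others to an interval of length $C\omega$.

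Given the rows of $U_1$, the $\zeta_{i'}$ are independent, because they involve disjoint coordinates of $\rho_i$. Each is nonzero with probability at most $2s\theta^2$. When nonzero it is a mixture of centered Gaussians, and so has density at most $1$ outside $[-\frac12,\frac12]$. The event therefore has probability at most $(Cs\theta^2\omega)^{q-1}$, which is below $e^{-10L}$ for a large constant $q$. Thus $|x_i-A_{ij}|<1$ on $W$, and (4) follows. ∎

## Appendix C. Concentration inequalities

See [11] for (C1)–(C3) and (C5).

**(C1)** If $Y_i$ are independent and $\sum_i\mathbb E|Y_i|^p\le C^pp!\,\mu$ for all integers $p\ge2$, then $|\sum_i(Y_i-\mathbb EY_i)|\le C'(\sqrt{\mu x}+x)$ with probability at least $1-2e^{-x}$. For independent standard Gaussians $g_l$ and weights $c_l\ge0$, we have $\sum_lc_lg_l^2\le C(\sum_lc_l+x\max_lc_l)$ with probability at least $1-2e^{-x}$. Both are forms of Bernstein's inequality.

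**(C2)** An odd $\Lambda$-Lipschitz function of a standard Gaussian vector has mean zero, variance at most $\Lambda^2$, and $L^p$ norm at most $C\Lambda\sqrt p$.

**(C3)** Let $Y\in\mathbb R^{d_1}$ and $Y'\in\mathbb R^{d_2}$ be jointly centered Gaussian, with covariances of norm at most $b_1$ and $b_2$. With probability at least $1-2e^{-x}$, their sample cross-covariance from $n'$ samples has error at most

$$C\sqrt{b_1b_2}\Big(\sqrt{\frac{d_1+d_2+x}{n'}}+\frac{d_1+d_2+x}{n'}\Big)$$

in operator norm. This is (C1) applied on nets of the two unit spheres.

**(C4)** Let $x_i$ be at most $e^L$ independent vectors of dimension at most $e^L$. If $|x_i|_2\prec\alpha$ and $\|\sum_i\mathbb Ex_ix_i^\top\|\le\beta^2$, then

$$\Big\|\sum_i(x_ix_i^\top-\mathbb Ex_ix_i^\top)\Big\|\prec\alpha\beta+\alpha^2.$$

This is Rudelson's inequality [12] in moment form. For $p\ge L$, symmetrization and the noncommutative Khintchine inequality bound the $L^p$ norm $\zeta$ of the left side by $C\sqrt p\,\|\max_i|x_i|_2\|_{L^{2p}}(\zeta+\beta^2)^{1/2}$. Solving for $\zeta$ gives the claim.

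Let $\rho$ be a Bernoulli–Gaussian row with support $R$, and fix a matrix $H$ and a vector $w$. Taking $x_j=\mathbf 1_{j\in R}H_{\cdot j}$ gives the first bound below, and (C2) then gives the second:

$$\|H_{\cdot R}\|\prec\sqrt\theta\|H\|+\max_j|H_{\cdot j}|_2,\qquad|w(R)|_2+|\langle w,\rho\rangle|\prec\sqrt\theta|w|_2+|w|_\infty.$$

**(C5)** If $Y_i$ are independent given a $\sigma$-field $\mathcal G$ and $\sum_iY_i^2\prec y^2$, then $\sum_i(Y_i-\mathbb E[Y_i\mid\mathcal G])\prec y$. This follows from symmetrization and Khintchine's inequality.
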